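# A Short Proof of Asymptotic Convexity under Gaussian Smoothing for Integrable Functions of Negative Mass

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuation methods attack a nonconvex problem by first minimizing a heavily smoothed version of it. Mobahi proved two results that support this step for continuous, rapidly decaying objectives. If the integral of the objective is negative, enough Gaussian smoothing makes it strictly convex on any given ball. If the integral is nonzero, the stationary points in that ball approach the center of mass.

We prove each result in a few lines, by comparing the derivatives of the smoothed function with those of a quadratic. Both errors are controlled by one scalar, the amount by which the Gaussian falls below its peak. In place of continuity and rapid decay, the first proof needs only integrability, and the second only a finite first moment as well. Under the original hypotheses we recover the explicit smoothing threshold, with its dimensional factor $n^2(n+\frac12)$ replaced by $\frac32$.

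## 1 INTRODUCTION

Local search on a nonconvex function can stop at a poor local minimum. A common remedy is to blur the function, minimize the blurred version, and follow the minimizer as the blur is removed. This paper concerns the start of that procedure: when is the blurred function convex, and where is its minimizer?

### 1.1 Smoothing and Continuation

Mobahi's dissertation [1] answers these questions in its two Main Results. Let $f:\mathbb R^n\to\mathbb R$ be continuous, of either sign, and let $g(\cdot\,;\sigma)$ be its convolution with a Gaussian of variance $\sigma^2$.

- **Asymptotic convexity** [1, Corollary 9]. If $f(x)=O(\|x\|^{-n-3})$ and $\int f<0$, then $\nabla^2 g\succ0$ on any given ball once $\sigma$ reaches an explicit threshold.
- **Asymptotic minimizer** [1, Corollary 13]. If $f(x)=O(\|x\|^{-n-4})$ and $\int f\ne0$, then the stationary points of $g$ in any given ball approach the center of mass of $f$ as $\sigma\to\infty$.

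In the second statement, the nonzero integral and the restriction to a ball are implicit in [1], where the proof uses both. The first statement also appears in a report of Mobahi and Ma [2], and is invoked to justify the initialization of Gaussian homotopy methods [3].

The argument in [1] is the only proof of the full statements known to us. It passes through eight auxiliary results. It estimates the diagonal of the Hessian, its off-diagonal, the zeroth moment and the first moment separately, splitting the domain of integration each time.

### 1.2 The Heat Equation at Large Times

Related facts are classical for nonnegative, compactly supported initial data. Chavel and Karp [4] showed that the maxima of the heat flow approach the center of mass. Eventual uniqueness of the maximum was noted by Jimbo and Sakaguchi [5]; see the account in [6]. Loog, Duistermaat and Florack [7] found a sharp scale beyond which only one critical point remains.

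For signed integrable data, the standard technique is to pass to the limit in the convolution formula [8]. Applied to derivatives, it yields qualitative versions of the results above, and we claim no novelty for that observation. A limit alone, however, gives no threshold. The view of a wide Gaussian loss as a perturbed least-squares loss is likewise familiar from robust regression [9].

### 1.3 Contributions

Let $w=e^{-\|z\|^2/2}$ be the Gaussian scaled to have peak value one. Our simplification comes from the pointwise inequality

$$0\preceq I+\nabla_z^2w\preceq3(1-w)I .$$

It bounds the error in the *Hessian* by the error in the *value*, in every direction at once. The error in the gradient carries the same factor $1-w$. Thus the four estimates of [1] reduce to one, which supplies both the limit and the threshold. There is no entrywise matrix estimate, eigenvalue perturbation or quotient of integrals in either main proof. The decay hypothesis enters only afterwards, when we express our threshold in the constants of [1].

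Two ingredients come from [1]: the bound $1-w\le\|z\|^2/2$ is used in its Lemma 10, and the constant $\frac32$ appears in its Proposition 4. We assume no result of [1].

## 2 ASYMPTOTIC ANALYSIS

We first state the results and sketch the ideas. Complete proofs are in Section 2.6.

### 2.1 Assumptions and Notations

Throughout, $f:\mathbb R^n\to\mathbb R$ is Lebesgue integrable. Unmarked integrals are over $t\in\mathbb R^n$. Vector norms are Euclidean, and $B(x,r)$ is the closed ball. Put

$$k(x;\sigma^2)\triangleq(2\pi\sigma^2)^{-n/2}e^{-\|x\|^2/(2\sigma^2)},\qquad g(x;\sigma)\triangleq\int f(t)\,k(x-t;\sigma^2)\,dt .$$

A positive factor changes neither convexity nor stationary points, so we work with

$$G(x)\triangleq\sigma^2(2\pi\sigma^2)^{n/2}g(x;\sigma)=\sigma^2\int f(t)\,w\,dt,\qquad w\triangleq e^{-\|z\|^2/2},\qquad z\triangleq\frac{x-t}{\sigma}.$$

For fixed $\sigma$, every $x$-derivative of $w$ is bounded. Hence $G$ is smooth and may be differentiated under the integral sign.

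### 2.2 Definitions

**Definition** (after [1]). The function $f$ is *asymptotically strictly convex* if, for each $M>0$, the function $g(\cdot\,;\sigma)$ is strictly convex on $B(0,M)$ for all sufficiently large $\sigma$.

**Definition.** The *mass* of $f$ is $m\triangleq\int f(t)\,dt$. When $m\neq0$ and $\int\|t\|\,|f(t)|\,dt<\infty$, its *center of mass* is $\mu\triangleq\frac1m\int t\,f(t)\,dt$.

**Definition.** The *deficit* of an integrable function $h$ is

$$D_h(x)\triangleq\int|h(t)|\,(1-w)\,dt .$$

### 2.3 Basic Properties

Applying $e^s>1+s$ at $s=\pm\|z\|^2/2$ gives

$$\tfrac12\|z\|^2\,w\;<\;1-w\;<\;\tfrac12\|z\|^2\qquad(z\ne0).\tag{2.1}$$

**Lemma 1 (Vanishing Deficit).** *Let $h$ be integrable. Then $D_h\to0$ uniformly on every ball as $\sigma\to\infty$. Moreover,*

$$D_h(x)\le\frac1{2\sigma^2}\int|h(t)|\,\|x-t\|^2\,dt,\tag{2.2}$$

*and the inequality is strict unless $h=0$ almost everywhere.*

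**Proof Sketch.** Use dominated convergence and the right half of (2.1).

### 2.4 Derivative-Free Results for Integrable Functions

#### 2.4.1 Asymptotic Convexity

**Main Result (Theorem 2).** *Let $f$ be integrable with $m<0$. For each $M>0$, we have $\nabla^2g\succ0$ on $B(0,M)$ for all sufficiently large $\sigma$, so $f$ is asymptotically strictly convex. Explicitly, $\nabla^2g(x;\sigma)\succ0$ whenever*

$$\sigma^2\ge\frac{3}{2|m|}\int|f(t)|\,\|x-t\|^2\,dt .\tag{2.3}$$

The explicit condition is informative when $|f|$ has a finite second moment. The first assertion does not need one.

**Example.** The function $f(x)=-\cos(x)/(1+x^2)$ has mass $-\pi/e$. It is therefore asymptotically strictly convex, although it decays too slowly for [1, Corollary 9].

**Proof Sketch.** By the left half of (2.1), every second derivative of $G$ along a unit vector is within $3D_f$ of $|m|$.

#### 2.4.2 Asymptotic Minimizer

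**Main Result (Theorem 3).** *Suppose $\int(1+\|t\|)|f(t)|\,dt<\infty$ and $m\ne0$, and let $M>\|\mu\|$. For all sufficiently large $\sigma$, the function $g(\cdot\,;\sigma)$ has exactly one stationary point $x^*_\sigma$ in $B(0,M)$, and $x^*_\sigma\to\mu$ as $\sigma\to\infty$. If $|f|$ has a finite third moment, then*

$$\|x^*_\sigma-\mu\|\le\frac1{2\sigma^2|m|}\int|f(t)|\,(M+\|t\|)^3\,dt .\tag{2.4}$$

**Example.** The restriction to a ball is necessary. Adapting [8, Exercise 18], take $n=1$ and $f(x)=k(x-1;1)-2k(x;1)$, so that $m=\mu=-1$. Then $g(x;\sigma)$ is positive exactly when $x>\frac12+(1+\sigma^2)\ln2$, and it vanishes at infinity. It thus has a maximizer that escapes to infinity with $\sigma$.

**Proof Sketch.** Up to a deficit, $\nabla G(x)$ equals $-m(x-\mu)$.

When $m<0$, distant stationary points do not affect minimization. The following supplement is not needed for the statements of [1].

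**Proposition 4 (Global Minimizer).** *Under the hypotheses of Theorem 3 with $m<0$, the point $x^*_\sigma$ is the unique minimizer of $g(\cdot\,;\sigma)$ over $\mathbb R^n$ for all sufficiently large $\sigma$.*

### 2.5 Functions with Rapid Decay

We now recover the statements of [1] with their constants. Say that $h$ has *decay $(R,c,a)$* if $|h(t)|\le c\|t\|^{-a}$ for $\|t\|>R$. We take $R>0$. The radius is called $M^*$ in [1], whose threshold is infinite at $M^*=0$; decay with radius zero implies decay with every positive radius.

Let $\omega_n\triangleq\pi^{n/2}/\Gamma(\frac n2+1)$ be the volume of the unit ball. For $a>n+2$, put

$$K(h,a)\triangleq\|h\|_{L^2}(M^2+R^2)\sqrt{\omega_nR^n}+c\,n\,\omega_nR^{n-a}\left(\frac{M^2}{a-n}+\frac{2MR}{a-n-1}+\frac{R^2}{a-n-2}\right).$$

In this notation, the threshold of [1, Corollary 9] is

$$(\sigma^*_M)^2=n^2\left(n+\tfrac12\right)\frac{K(f,a)}{|m|}.$$

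**Lemma 5 (Second Moment).** *If $h$ is continuous with decay $(R,c,a)$ and $a>n+2$, then $\int|h(t)|\,\|x-t\|^2\,dt\le K(h,a)$ for all $x\in B(0,M)$.*

**Corollary 6 (Corollaries 9 and 13 of [1]).** *Let $f$ be continuous with decay $(R,c,a)$, and let $M\ge0$.*

1. *If $a\ge n+3$ and $m<0$, then $\nabla^2g\succ0$ on $B(0,M)$ whenever $\sigma^2\ge\frac32K(f,a)/|m|$. In particular, this holds for every $\sigma\ge\sigma^*_M$.*
2. *If $a\ge n+4$, $m\neq0$ and $\epsilon>0$, then for all sufficiently large $\sigma$, every stationary point of $g$ in $B(0,M)$ lies within $\epsilon$ of $\mu$. If $M>\|\mu\|$, there is exactly one such point, and its distance from $\mu$ is $O(\sigma^{-2})$.*

### 2.6 Proofs

#### 2.6.1 The Main Results

**Proof of Lemma 1.** For $x\in B(0,M)$,

$$0\le D_h(x)\le\int|h(t)|\left(1-e^{-(M+\|t\|)^2/(2\sigma^2)}\right)dt .$$

The right side does not depend on $x$, and tends to zero by dominated convergence. Integrating the right half of (2.1) against $|h|$ gives (2.2) and its strictness. ∎

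**Proof of Theorem 2.** For a unit vector $u$, differentiating twice gives

$$u^T\nabla^2G(x)\,u+m=\int f(t)\left[\,1-w+(u^Tz)^2w\,\right]dt .$$

By the left half of (2.1), the bracket lies between $0$ and $3(1-w)$. Hence

$$\left|u^T\nabla^2G(x)\,u+m\right|\le3D_f(x).\tag{2.5}$$

Since $m<0$, the Hessian is positive definite wherever $3D_f(x)<|m|$. By Lemma 1, this holds on all of $B(0,M)$ for large $\sigma$, and it holds at $x$ under (2.3). ∎

**Proof of Theorem 3.** Replacing $f$ by $-f$ if necessary, assume $m<0$. We have $\nabla G(x)=-\int f(t)(x-t)\,w\,dt$ and $m(x-\mu)=\int f(t)(x-t)\,dt$. Therefore

$$\nabla G(x)=|m|(x-\mu)+E(x),\qquad E(x)\triangleq\int f(t)(x-t)(1-w)\,dt .\tag{2.6}$$

On $B(0,M)$ we have $\|E\|\le D_h$, where $h(t)=(M+\|t\|)f(t)$. Fix $0<\epsilon<M-\|\mu\|$. By Lemma 1, $\|E\|<|m|\epsilon$ on this ball for large $\sigma$. Then

$$(x-\mu)^T\nabla G(x)>0\qquad\text{whenever }x\in B(0,M)\text{ and }\|x-\mu\|\ge\epsilon .$$

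So every stationary point in $B(0,M)$ is within $\epsilon$ of $\mu$. The same inequality forces the minimum of $G$ over $B(\mu,\epsilon)$ into the interior, so a stationary point exists. It is unique in $B(0,M)$ for large $\sigma$ by Theorem 2. Finally, (2.6) gives $|m|\,\|x^*_\sigma-\mu\|\le D_h(x^*_\sigma)$, and (2.2) yields (2.4). ∎

#### 2.6.2 The Constants for Rapid Decay

**Proof of Lemma 5.** In polar coordinates, the integral over $\|t\|>R$ is at most

$$c\,n\,\omega_n\int_R^\infty r^{n-1-a}(M+r)^2\,dr,$$

which is the second term of $K(h,a)$.

Over $B(0,R)$, odd functions of $t$ have mean zero, $\|t\|^p$ has mean $nR^p/(n+p)$, and $(x^Tt)^2$ has mean $\|x\|^2R^2/(n+2)$. Thus $\|x-t\|^4=(\|x\|^2+\|t\|^2-2x^Tt)^2$ has mean

$$\|x\|^4+2\|x\|^2R^2+\frac n{n+4}R^4\le(M^2+R^2)^2 .$$

The Cauchy–Schwarz inequality now bounds the integral over $B(0,R)$ by the first term of $K(h,a)$. ∎

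**Proof of Corollary 6.** For part 1, insert Lemma 5 into (2.3) and note that $\frac32\le n^2(n+\frac12)$. For part 2, the decay makes $(1+\|t\|)^3f(t)$ integrable. Apply Theorem 3, first enlarging $M$ if $M\le\|\mu\|$. ∎

**Remark (The intermediate theorems of [1]).** We did not need Theorems 8 and 12 of [1], but their explicit bounds also follow. Write $K=K(f,a)$ and let $x\in B(0,M)$.

Inequality (2.5) holds for any value of $m$. It bounds the operator norm of the symmetric matrix $\nabla^2G+mI$, and hence each entry, by $3K/(2\sigma^2)$. This implies Theorem 8.

For Theorem 12, assume $a\ge n+4$ and $m\neq0$, and write $K_i=K(t_if,a-1)$. If $\sigma^2\ge K/|m|$, then $|\int fw\,dt|\ge|m|-D_f(x)\ge|m|/2$. Since $\int(t_i-\mu_i)f\,dt=0$, inequality (2.2) and Lemma 5 give

$$\left|\frac{\int t_if\,w\,dt}{\int f\,w\,dt}-\mu_i\right|=\frac{\left|\int(t_i-\mu_i)f\,(1-w)\,dt\right|}{\left|\int f\,w\,dt\right|}\le\frac{K_i+|\mu_i|K}{\sigma^2|m|}.$$

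This yields the threshold (2.187) of [1], with $M^2+R^2$ in place of the larger $(M+R)^2$.

**Remark (Two corrections).** The upper bound in [1, Proposition 4] has $(x_k-t_k)^2$ where $\|x-t\|^2$ is needed. As printed, it fails for $n\ge2$ when $x_k=t_k$ and $x\neq t$. Also, step (2.94) of [1] replaces $(M+M^*)^2$ by the smaller $M^2+M^{*2}$ in an upper bound. Corollary 6 shows that the published threshold is nevertheless valid.

#### 2.6.3 The Global Minimizer

**Proof of Proposition 4.** Let $N\triangleq\int\|t\|\,|f(t)|\,dt$ and $\varphi(z)\triangleq e^{-\|z\|^2/2}$. Since $\varphi$ is $1$-Lipschitz, $|w-\varphi(x/\sigma)|\le\|t\|/\sigma$. Hence

$$\left|\sigma^{-2}G(x)-m\,\varphi(x/\sigma)\right|\le N/\sigma\qquad\text{for all }x\in\mathbb R^n .$$

For large $\sigma$ this gives $G(0)<0$. Since $G$ vanishes at infinity, it has a global minimizer.

Let $y$ be any global minimizer. From $G(y)\le G(0)$ we obtain $|m|(1-\varphi(y/\sigma))\le2N/\sigma$. So at $x=y$,

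$$1-w\le\min\left\{1,\ \frac{2N/|m|+\|t\|}{\sigma}\right\}.$$

By dominated convergence, $D_h(y)\to0$ for each integrable $h$, uniformly in the choice of $y$. Take $h(t)=\|t-\mu\|f(t)$. As $\nabla G(y)=0$, identity (2.6) and the triangle inequality give

$$\left(|m|-D_f(y)\right)\|y-\mu\|\le D_h(y).$$

Thus all global minimizers approach $\mu$. For large $\sigma$ they lie in $B(0,M)$, and so equal $x^*_\sigma$. ∎

## 3 CONCLUSION & FUTURE DIRECTIONS

For an integrable function with negative mass and a finite first moment, the gradient and Hessian of $G$ approach those of the quadratic $\frac{|m|}2\|x-\mu\|^2$ uniformly on every ball. Both errors are bounded by deficits, and this one fact gives the two main results of [1], including the explicit threshold.

The argument concerns only large $\sigma$. It does not say whether the minimizer can be followed down to $\sigma=0$, or how good the endpoint would be. It would also be useful to know which other smoothing kernels allow the error in the Hessian to be bounded by the error in the value.
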